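# MSP-GNN WITHOUT A BRANCHING BOUND: EXACT DEPTH THRESHOLDS ON EQUIPROBABLE SCENARIO TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MSP-GNN predicts the first-stage decision of a $T$-stage stochastic program by passing messages on the scenario tree with sum aggregation. Its universal approximation guarantee uses $T-1$ layers and assumes bounded branching. We determine when this assumption can be dropped, so that one network is accurate on trees of every size. As in the original model, leaves are equiprobable and probabilities are not given as features. We let the features reveal the stage, and we consider convex programs with compact data, a strongly convex first-stage cost and $T\ge3$. The least depth that suffices for all such programs is exactly $2T-4$ in the risk-neutral case without state constraints. It is $3T-6$ when strictly feasible state constraints are added. It is $T(T-1)/2$ when, instead, each stage mixes the expectation with the worst case. At these depths, one ReLU network attains any prescribed accuracy on all trees. With fewer layers, there is a fixed program on which no network has smaller worst-case error than a constant predictor. This holds for every width, for arbitrary real weights, and for activations including ReLU, GELU and tanh.

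## 1 INTRODUCTION

Multistage stochastic programming (MSP) represents uncertainty by a scenario tree, whose size and shape change from one instance to the next. Anonymous (2027) proposed MSP-GNN, a graph neural network that maps such a tree to its optimal first-stage decision. Since its weights are shared across nodes, one trained model can be evaluated on trees of any size. That work makes two design choices. It uses $T-1$ layers, which lets the root see the whole tree. For equiprobable leaves it also omits the node probabilities, because the topology determines them.

The accompanying approximation theorem assumes a bound on the branching factor, and the network may depend on that bound. It leaves open whether one network can serve all trees. We show that it can, but that for $T\ge4$ the two design choices are then incompatible. Recovering probabilities from the topology costs extra layers, and their number can be quadratic in the horizon.

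Our results concern convex programs with compact data and a strongly convex first-stage cost, on stage-labelled trees with equiprobable leaves.

▷ In Section 5, we remove the branching bound. One ReLU network suffices at depth $2T-4$ for risk-neutral programs without state constraints. The depth is $3T-6$ with strictly feasible state constraints, and $T(T-1)/2$ for robust programs without state constraints (Lemmas 1 and 2).

▷ In the same section, we prove that none of these depths can be lowered by a single layer (Lemma 3 and Theorem 1). For a fixed program with decisions in $[0,1]$, the best worst-case error is $1/2$ below the threshold and $0$ at the threshold.

▷ In Section 6, we examine three changes to the model. With only bottom-up messages, no depth suffices once $T\ge4$. With probability features, $T-1$ layers suffice for risk-neutral programs. If weights may depend on a bound $N$ on the number of leaves, a fixed ReLU architecture below the threshold needs $\Omega(\log N)$ bits per weight, and $O(\log N)$ bits suffice at depth $T-1$.

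## 2 Related work

Table 1: Approximation results for message-passing networks. ✓ marks a property that the cited results have.

| Work | One network for all sizes | Unnormalized sums | Treats MSP decisions | Exact depth beyond the receptive field |
|---|---|---|---|---|
| Anonymous (2027) | ✗ | ✓ | ✓ | ✗ |
| Böker et al. (2023) | ✓ | ✗ | ✗ | ✗ |
| Rosenbluth et al. (2023) | ✓ | ✓ | ✗ | ✗ |
| **This work** | ✓ | ✓ | ✓ | ✓ |

**Uniform expressivity.** Barceló et al. (2020) studied the logical queries that one network expresses on all graphs. The closest work to ours is Rosenbluth et al. (2023). They show that, for bounded features, sum aggregation uniformly approximates the mean and the maximum over neighbors. Rules (b) and (d) in Appendix B are versions of these results. They also exhibit targets that ReLU networks cannot approximate at any depth, by describing node states as polynomials in the degrees. Our lower bound starts from that description. Grohe & Rosenbluth (2024) study the power of messages that depend on both endpoints, which our upper bound uses. Khalife & Tonelli-Cueto (2024) show that activations such as the sigmoid can prevent uniform expressivity.

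**Universality on limit spaces.** Böker et al. (2023) prove universality across sizes for normalized aggregation by applying the Stone–Weierstrass theorem to iterated spaces of measures. Yao et al. (2026) study universality of invariant models across dimensions. We use the same Stone–Weierstrass method on the nested distributions of Pflug (2010). The continuity of optimal values in the nested distribution is due to Pflug & Pichler (2012).

**Depth lower bounds.** Loukas (2020) trades depth against width for networks with finite-precision states. Our thresholds do not depend on width and allow exact real arithmetic.

The new ingredients here are the schedule that recovers scenario probabilities from leaf counts and a matching recursive lower bound. We know of no earlier result that gives an exact depth threshold, quadratic in the radius of the input, for uniform approximation by message passing.

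## 3 Problem Setting

### 3.1 Scenario Trees

Fix $T\ge3$ and put $H=T-1$. A scenario tree is a finite rooted tree whose leaves are all at distance $H$ from the root. A node at stage $t$ has *height* $k=T-t$ and a feature $\xi_v\in\Xi_t$. The sets $\Xi_1,\dots,\Xi_T\subset\mathbb R^d$ are compact and pairwise disjoint. Disjointness can be arranged by appending the stage to the feature.

Let $N_v$ be the number of leaves in the subtree of $v$. Leaves are equiprobable, so $v$ has probability $p_v=N_v/N_{\rm root}$, and a child $c$ of $v$ has conditional probability $p_{c|v}=N_c/N_v$. We write $\mathcal G$ for the set of all such trees, with no bound on branching.

### 3.2 Multistage Stochastic Programs

A program has a fixed initial state $s_1$, decision sets $\mathcal X_t$, costs $f_t$, dynamics $g_t$, real-valued constraint functions $h_t$, and a parameter $\gamma\in[0,1)$. At a node $v$ of stage $t$, its value function is

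$$Q_v(s)=\min_{\substack{x\in\mathcal X_t\\ h_t(s,x,\xi_v)\le0}}\Big\{f_t(s,x,\xi_v)+(1-\gamma)\sum_c p_{c|v}Q_c(s_c)+\gamma\max_cQ_c(s_c)\Big\}.\tag{1}$$

Here $c$ ranges over the children of $v$ and $s_c=g_t(s,x,\xi_c)$. The last two terms are absent at leaves.

**Assumption 1.** Each $\mathcal X_t$ is nonempty, compact and convex. The functions $f_t,g_t,h_t$ are continuous. In $(s,x)$, the functions $f_t,h_t$ are convex and $g_t$ is affine. For some $\mu>0$, every $f_1(s_1,\cdot,\xi)$ is $\mu$-strongly convex. For some $\eta>0$, a fixed sequence of decisions $\bar x_1,\dots,\bar x_T$ gives $h_t\le-\eta$ at all stages under all realizations.

Every tree $G$ then has a unique optimal first-stage decision $x_1^*(G)$. We consider three classes of programs satisfying Assumption 1, and attach a number $L^*$ to each.

| Class | Definition | $L^*$ |
|---|---|---|
| $\mathsf U$: no state constraints | $\gamma=0$ and $h_t\equiv-1$ | $2T-4$ |
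| $\mathsf C$: state constraints | $\gamma=0$ | $3T-6$ |
| $\mathsf R$: robust | any fixed $\gamma\in(0,1)$, and $h_t\equiv-1$ | $T(T-1)/2$ |

The first two classes are convex instances of the formulation in Anonymous (2027). In the third, an adversary controls a fraction $\gamma$ of each conditional distribution.

## 4 Graph Neural Network for MSP

An MSP-GNN with $L\ge1$ layers starts from $z_v^{(0)}=\xi_v$ and computes

$$z_v^{(l)}=\varphi^{(l)}\Big(z_v^{(l-1)},\sum_{u\in\mathrm{Nbr}(v)}\psi^{(l)}\big(z_v^{(l-1)},z_u^{(l-1)}\big)\Big)\in\mathbb R^{d_l},\qquad \Phi(G)=\Pi_{\mathcal X_1}\rho\big(z^{(L)}_{\rm root}\big).\tag{2}$$

The maps $\varphi^{(l)},\psi^{(l)},\rho$ are multilayer perceptrons (MLPs) of any finite size, and $\Pi$ is Euclidean projection. We call $z_v^{(l)}$ the state of $v$ at *time* $l$. The error of the network is

$$\mathrm{err}(\Phi)=\sup_{G\in\mathcal G}\|\Phi(G)-x_1^*(G)\|.$$

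Our upper bounds use (2) with ReLU activations. Our lower bounds cover a larger family. The network may be *oriented*, meaning that it uses a separate MLP $\psi_\downarrow^{(l)}$ for the message from the parent. Each neuron may use any *admissible* activation. This is a Lipschitz function $\sigma$ with constants $a_\pm,a'_\pm$ such that

$$\sigma(y)=a_\pm y+a'_\pm+O(|y|^{-j})\quad\text{as }y\to\pm\infty,\text{ for every }j.\tag{3}$$

ReLU, leaky ReLU, ELU, softplus, GELU, SiLU, sigmoid and tanh are all admissible.

*Remark* 1 (Stage labels). Labels only strengthen the lower bounds. Without labels, the upper bounds hold with $T-1$ more layers on trees whose root has at least two children. There the height is the distance to the nearest node of degree one, which $T-1$ ReLU layers compute exactly.

## 5 Theoretical Expressivity and Exact Depth

The extra depth has a simple cause. To form an expectation, the network must multiply a bounded quantity at a node $v$ by the unbounded count $N_v$. A fixed MLP cannot do this. Summation can, but only at nodes of large degree, and these may lie at the bottom of the tree. So the quantity must travel down and come back. Constraints delay this trip, because feasibility information must first come up from the leaves. In robust programs maxima and expectations alternate, and the trip must be repeated.

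We first describe the information that determines the decision (Lemma 1). We then show that $L^*$ layers extract it (Lemma 2) and that fewer layers do not (Lemma 3).

### 5.1 Marks and Types

For a compact metrizable space $Y$, let $\mathcal P(Y)$ be its probability measures with the weak topology. Let $\mathcal K(Y)$ be its nonempty compact subsets with the Hausdorff topology. Both are compact and metrizable.

Each node $v$ of height $k$ has a *mark* $m(v)\in\mathcal M_k$ and a *type* $\theta(v)\in\Theta_k$. At leaves both equal $\xi_v$, and $\mathcal M_0=\Theta_0=\Xi_T$. For $k\ge1$,

$$\theta(v)=\Big(m(v),\sum_cp_{c|v}\,\delta_{\theta(c)}\Big)\in\Theta_k:=\mathcal M_k\times\mathcal P(\Theta_{k-1}).$$

The mark depends on the class.

| Class | $m(v)$ | $\mathcal M_k$ |
|---|---|---|
| $\mathsf U$ | $\xi_v$ | $\Xi_{T-k}$ |
| $\mathsf C$ | $(\xi_v,\{m(c)\}_c)$ | $\Xi_{T-k}\times\mathcal K(\mathcal M_{k-1})$ |
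| $\mathsf R$ | $(\xi_v,\{\theta(c)\}_c)$ | $\Xi_{T-k}\times\mathcal K(\Theta_{k-1})$ |

Write $\theta(G)$ for the type of the root. Compactness of $\Theta_H$ will replace the branching bound.

### 5.2 Target Continuity, Simulation and Indistinguishability

Fix one of the three classes, with its types and its value of $L^*$.

**Lemma 1** (Target Continuity)**.** *For every program in the class and every $\varepsilon>0$, there is a continuous map $F$ on $\Theta_H$ with $\|F(\theta(G))-x_1^*(G)\|\le\varepsilon$ for all $G\in\mathcal G$.*

**Lemma 2** (GNN Simulation of Types)**.** *For every continuous $F:\Theta_H\to\mathbb R^{d_x}$ and every $\varepsilon>0$, there is a ReLU MSP-GNN with $L^*$ layers such that $\|\rho(z^{(L^*)}_{\rm root})-F(\theta(G))\|\le\varepsilon$ for all $G\in\mathcal G$.*

**Lemma 3** (Indistinguishable Trees)**.** *The class contains a program with $\mathcal X_1=[0,1]$ and $\Xi_t=\{t\}\times[0,1]$ that has the following property. For every oriented network $\Phi$ with admissible activations and $L<L^*$, there are trees $G^0_\omega,G^1_\omega$ of the same topology, indexed by large integers $\omega$, with*

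$$x_1^*(G_\omega^0)=1,\qquad x_1^*(G_\omega^1)=0,\qquad \Phi(G_\omega^0)-\Phi(G_\omega^1)\to0.$$

The proofs are in Appendices A, B and C. For Lemma 3, we spread the probability over subtrees whose sizes have many different orders of magnitude. A dimension count shows that a fixed network can compare sizes at only boundedly many of these orders. At all other orders, we exchange the contents of heavy and light subtrees. The exchange stays undetected for one round trip, and nesting it adds up the delays.

### 5.3 The Threshold Theorem

**Theorem 1** (Exact Depth for Approximation on All Trees)**.** *Let $T\ge3$, and let $\mathcal G$ be the set of all stage-labelled trees with equiprobable leaves from Section 3.1. For the classes $\mathsf U,\mathsf C,\mathsf R$ of programs satisfying Assumption 1, let $L^*$ be $2T-4$, $3T-6$ and $T(T-1)/2$, respectively.*

*(a) If $L\ge L^*$, then for every program in the class and every $\varepsilon>0$, some ReLU MSP-GNN with $L$ layers has $\mathrm{err}(\Phi)\le\varepsilon$.*

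*(b) The class contains a program with $\mathcal X_1=[0,1]$ on which every MSP-GNN with admissible activations and $L<L^*$, oriented or not, has $\mathrm{err}(\Phi)\ge1/2$.*

*Proof.* For (a), apply Lemmas 1 and 2 with $\varepsilon/2$, and let any further layers copy the state. Projection onto $\mathcal X_1$ does not increase the distance to $x_1^*(G)$. For (b), the errors on the two trees of Lemma 3 sum to at least $1-o(1)$. □

The constant prediction $1/2$ attains the bound in (b). For $T=10$, the root sees the entire tree after 9 layers, while the three thresholds are 16, 24 and 45.

## 6 Consequences for Architecture Design

The results of this section are proved in Appendix D. Anonymous (2027) compares bidirectional and bottom-up message passing experimentally. On trees of unbounded size, the two differ in expressive power.

**Proposition 1** (Downward Messages Are Necessary)**.** *Let $T\ge4$. On the program of Lemma 3 for $\mathsf U$, every oriented network with admissible activations and all $\psi^{(l)}_\downarrow=0$ has $\mathrm{err}(\Phi)\ge1/2$, whatever its depth.*

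For risk-neutral programs, the extra depth is exactly the cost of omitting the probabilities.

**Proposition 2** (Probability Features)**.** *If $z_v^{(0)}=(\xi_v,p_v)$, then Theorem 1(a) holds for $\mathsf U$ and $\mathsf C$ with $L=T-1$.*

Finally, one can let the weights depend on the size of the tree. Let $\mathcal G_N$ be the trees with at most $N\ge2$ leaves. For an integer $B\ge1$, a network has *$B$-bit weights* if all its weights and biases lie in $2^{-B}\mathbb Z\cap[-2^B,2^B]$.

**Theorem 2** (Precision Below the Threshold)**.**

*(a) For every program in $\mathsf U$, $\mathsf C$ or $\mathsf R$ and every $\varepsilon>0$, there is one ReLU architecture with $T-1$ layers that, for every $N$, has error at most $\varepsilon$ on $\mathcal G_N$ for some $O(\log N)$-bit weights.*

*(b) For each program of Lemma 3 and each ReLU architecture with $L<L^*$, there is $c>0$ such that error below $1/2$ on $\mathcal G_N$ with $B$-bit weights requires $B\ge c\log N$.*

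Thus the number of parameters can be independent of the tree size at depth $T-1$. To guarantee that their values are independent of it too, depth $L^*$ is needed.

## 7 Conclusion and Limitations

For three classes of convex programs, we found the exact depth at which the branching bound can be removed from the approximation guarantee of MSP-GNN. This depth depends on how expectations and maxima alternate in the program, and it can far exceed the height of the tree.

The lower bounds are worst-case statements that use very large, unbalanced trees. They do not contradict the bounded-branching theorem or the experiments of Anonymous (2027). They do not cover attention, normalization layers or explicit products. The upper bounds give no useful estimate of width and say nothing about training. We have not determined the exact thresholds without stage labels, or the threshold for $\mathsf R$ with probability features.

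# APPENDICES

## A Proof of Lemma 1 (Target Continuity)

Put $S_1=\{s_1\}$ and $S_{t+1}=g_t(S_t\times\mathcal X_t\times\Xi_{t+1})$. These compact sets contain all reachable states, even if the constraints are ignored. Choose $C>0$ such that $|f_t|\le C/T$ on $S_t\times\mathcal X_t\times\Xi_t$ for all $t$.

**Step 1: The classes $\mathsf U$ and $\mathsf R$.** On compact spaces, joint continuity is preserved by minimizing over a fixed set, integrating against a variable measure, and maximizing over a variable compact set. By induction in (1), $Q_v(s)$ is therefore given by a continuous function of $(\theta(v),s)\in\Theta_k\times S_t$.

In the same way, the first-stage objective equals $\hat J(\theta(G),x)$ for a continuous $\hat J$. It is $\mu$-strongly convex in $x$ for every tree, and hence for every type in the closure of $\theta(\mathcal G)$. On this closure the minimizer is unique, so it is continuous by compactness. The Tietze theorem extends it to $\Theta_H$.

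**Step 2: A penalty for $\mathsf C$.** Define

$$W_v(s,x)=\max\Big\{h_t(s,x,\xi_v),\ \max_c\min_{x'\in\mathcal X_{t+1}}W_c\big(g_t(s,x,\xi_c),x'\big)\Big\},$$

with only the first term at leaves. By induction, $W_v$ is convex in $(s,x)$ and is given by a continuous function of $(m(v),s,x)$. We have $W_v(s,x)\le0$ exactly when $x$ extends to a feasible policy on the subtree of $v$. Along the policy $\bar x$ we have $W_v\le-\eta$.

Fix $\alpha\in(0,1)$ and let $\lambda=2C/(\alpha^2\eta)$. Drop the constraints and add $\lambda(W_v)_+$ to the cost at each node. The argument of Step 1 shows that the first-stage solution $x_1^\lambda$ of this penalized program is given by a continuous function on $\Theta_H$.

**Step 3: Uniform accuracy of the penalty.** Let $(x_v)$ be an optimal penalized policy, with states $(s_v)$. Write $\mathrm{cost}$ for the expected cost without penalty, so $|\mathrm{cost}|\le C$. Let $\mathrm{OPT}$ be the constrained optimum. Feasible policies pay no penalty, so

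$$\mathrm{cost}(x)+\lambda\sum_vp_v\,W_v(s_v,x_v)_+\le \mathrm{OPT}.$$

Call $v$ *bad* if $W_v(s_v,x_v)>\alpha\eta$. Then $\sum_{v\text{ bad}}p_v\le2C/(\lambda\alpha\eta)=\alpha$. In particular, the root is not bad.

Let $x'=(1-\alpha)x+\alpha\bar x$. The dynamics are affine, so convexity gives $W_v\le0$ along $x'$ at every node that is not bad. Define $x''$ by following $x'$ until the first bad node on each path and then switching to any feasible continuation. Such a continuation exists because $W\le0$ at the parent.

The policy $x''$ is feasible. At each stage, its states and decisions differ from those of $x'$ with probability at most $\alpha$. Hence

$$\mathrm{cost}(x'')\le\mathrm{cost}(x')+2C\alpha\le\mathrm{OPT}+4C\alpha.$$

Strong convexity gives $\|x'_{\rm root}-x_1^*\|^2\le8C\alpha/\mu$. Therefore

$$\|x_1^\lambda-x_1^*\|\le\alpha\operatorname{diam}\mathcal X_1+\sqrt{8C\alpha/\mu}$$

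on every tree. Taking $\alpha$ small completes the proof. □

## B Proof of Lemma 2 (GNN Simulation of Types)

**Step 1: Two ways to store a number.** A *quantity at height $k$* is a bounded real function $q(v)$, defined at the nodes of height $k$ in all trees. Consider numbers $y_v$ obtained by applying a ReLU MLP to the states of an $l$-layer ReLU network.

- The quantity is *$l$-readable* if, for every $\varepsilon>0$, some such $y$ satisfies $|y_v-q(v)|\le\varepsilon$ at height $k$ in all trees.
- It is *$l$-weighable* if, for every $\varepsilon>0$, some such $y$ satisfies $|y_v-N_vq(v)|\le\varepsilon N_v$ at height $k$, and $y_v=0$ at all greater heights, in all trees.

ReLU networks can run side by side and copy values forward, and a final MLP can be absorbed into the next layer. Both properties are preserved by uniform limits.

Write $[y]=\min(1,y_+)$. The sets $\Xi_t$ are disjoint and compact, so some MLP $\tilde\chi$ is within $1/4$ of the indicator of height $k$. Then $\chi_k=[2\tilde\chi-\frac12]$ equals that indicator. The gate $[y]\chi_k=([y]+\chi_k-1)_+$ is also an MLP. So an approximation of a readable quantity in $[0,1]$ can be taken to lie in $[0,1]$ and to vanish at all other heights.

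Put $n_v^0=\chi_0(\xi_v)$ and $n^k_v=\sum_{u\in\mathrm{Nbr}(v)}n_u^{k-1}$. Then $n_v^k$ is available at time $k$. It equals $N_v$ at height $k$ and vanishes at greater heights.

**Step 2: Five rules.**

*(a) A continuous function of finitely many $l$-readable quantities at height $k$ is $l$-readable. The same holds for $l$-weighable quantities if $l\ge k$.*

On a compact neighborhood of the range, approximate the function uniformly by $\tilde F(y)=\sum_i\alpha_i(\langle w_i,y\rangle+b_i)_+$ (Leshno et al., 1993). This proves the first claim. For the second, use $\sum_i\alpha_i(\langle w_i,y_v\rangle+b_in^k_v)_+$. It equals $N_v\tilde F(y_v/N_v)$ at height $k$ and vanishes above.

By (a), we may assume $0\le q\le1$ in rules (b), (d) and (e). Let $K$ be a large integer.

*(b) If $q$ is $l$-readable at height $k-1$, then $\max_cq(c)$ is $(l+1)$-readable at height $k$.*

Use $\frac1K\sum_{i=0}^{K-1}\big[\sum_{u\in\mathrm{Nbr}(v)}[Ky_u-i]\big]$, to which only children contribute. Term $i$ is $1$ if $i+1\le K\max_cy_c$ and is $0$ if $i\ge K\max_cy_c$. So the result is within $1/K$ of $\max_cy_c$.

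*(c) If $q$ is $l$-weighable at height $k-1$, then $\sum_cp_{c|v}q(c)$ is $(l+1)$-weighable at height $k$.*

Sum $y_u$ over the neighbors. The parent contributes zero, and the error is at most $\varepsilon\sum_cN_c=\varepsilon N_v$. Above height $k$ the sum vanishes.

*(d) If $q$ is $l$-weighable at height $k\le l$, then it is $l$-readable.*

Use $\frac1K\sum_{i=0}^{K-1}[Ky_v-in_v^k]$. Since $N_v\ge1$, term $i$ is $1$ if $i+1\le Ky_v/N_v$ and is $0$ if $i\ge Ky_v/N_v$. So the result is within $1/K$ of $[y_v/N_v]$.

*(e) If $q$ is $l$-readable at height $k\ge1$, then it is $(l+2k-1)$-weighable.*

Pass $y_v$ down for $k-1$ layers, gating by height after each. Every descendant $w$ of $v$ at height one now holds $y_v$. In the next layer, let the message from $u$ to $w$ be the value held by $w$, gated by $\chi_1(\xi_w)$ and $\chi_0(\xi_u)$. These messages sum to $N_wy_v$. Then $k-1$ upward sums, as in (c), give $N_vy_v$ at $v$ and zero above.

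**Step 3: The schedule.** We find times $\beta_k,r_k,w_k$ with the following properties at height $k$. Continuous functions of the mark are $\beta_k$-readable. Continuous functions of the type are $r_k$-readable and $w_k$-weighable. At leaves, $\beta_0=r_0=w_0=0$.

The points of $\Theta_k$ are separated by continuous functions of the mark together with integrals of continuous functions on $\Theta_{k-1}$. By Stone–Weierstrass, polynomials in these are dense in $C(\Theta_k)$. Rules (a), (c), (d) and (e) therefore allow

$$r_k=\max(\beta_k,\ w_{k-1}+1),\qquad w_k=\max(\beta_k+2k-1,\ w_{k-1}+1).\tag{4}$$

Likewise, maxima of continuous functions separate the points of $\mathcal K(Y)$. By (a) and (b), we may take $\beta_k=0$ for $\mathsf U$, $\beta_k=\beta_{k-1}+1$ for $\mathsf C$, and $\beta_k=r_{k-1}+1$ for $\mathsf R$.

Put $\tau_k=k(k+1)/2$. For $k\ge1$ and $H\ge2$, induction in (4) gives:

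| Class | $\beta_k$ | $w_k$ | $r_H$ |
|---|---|---|---|
| $\mathsf U$ | $0$ | $2k-1$ | $2H-2$ |
| $\mathsf C$ | $k$ | $3k-1$ | $3H-3$ |
| $\mathsf R$ | $\tau_{k-1}+1$ | $\tau_{k+1}-1$ | $\tau_H$ |

In each case $r_H=L^*$. Apply this to each coordinate of $F$. □

## C Proof of Lemma 3 (Indistinguishable Trees)

Fix an oriented network with $L$ layers and admissible activations, and put $D=1+\sum_{l=0}^Ld_l$. All times below are at most $L$. Features have the form $(t,\zeta)$, and $\zeta=0$ unless stated otherwise.

### C.1 Formal Trees

Order the monomials of $\mathcal R=\mathbb R[\omega_1,\dots,\omega_r]$ lexicographically, comparing first the exponent of $\omega_r$, then that of $\omega_{r-1}$, and so on. The *sign* of a polynomial is the sign of its leading coefficient. Extend each activation to $\mathcal R$ by keeping its values on $\mathbb R$ and setting $\sigma(p)=a_\pm p+a_\pm'$ for nonconstant $p$ of sign $\pm$.

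A *formal tree* is a scenario tree in which every non-root node $c$ has a *multiplicity* $\kappa_c$. This is a monomial with a positive integer coefficient, and it equals $1$ unless stated otherwise. The network runs on a formal tree over $\mathcal R$. In the sum at a node, the message from each child $c$ is multiplied by $\kappa_c$, and the message from the parent is counted once.

To obtain an ordinary tree, substitute $\omega_i=\omega^{E^{i-1}}$ for an integer $\omega$, and recursively replace each child subtree by $\kappa_c$ copies. Choose the integer $E\ge2$ larger than every exponent in the formal runs and formal leaf counts under consideration. The substitution then preserves the strict order of their monomials.

As $\omega\to\infty$, every number computed on the ordinary tree differs from its evaluated formal counterpart by $O(\omega^{-j})$ for every $j$. This follows by induction over the operations. Affine maps and multiplicities enlarge errors at most polynomially, and activations preserve the estimate by Lipschitz continuity and (3). The readout is Lipschitz, so we obtain:

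$$\text{equal formal root states at time }L\ \Longrightarrow\ \text{outputs that differ by }o(1).\tag{5}$$

### C.2 The Exchange Lemma

Fix $i\le r$. Call a polynomial *small* if it lies in $\mathbb R[\omega_1,\dots,\omega_{i-1}]$.

If $p-p'$ is small, then so is $\sigma(p)-\sigma(p')$. Indeed, either $p$ and $p'$ are both small, or they have the same nonconstant leading term and the difference is $a_\pm(p-p')$. Hence MLPs preserve small differences.

Fix a height $k\ge2$. For $b\in\{0,1\}$, a *probe* $X(b,n)$ is a formal subtree with top $v$ at height $k-1$. It has two parts.

- The *stem* is a path of length $k-2$ from $v$ to a node of height one, called the *hub*, together with a leaf child of the hub of multiplicity $n$. If $k=2$, the hub is $v$.
- The *flag* is either the value $\zeta_v$ or one further child subtree of $v$. Only the flag depends on $b$. The two flags have the same shape and the same small multiplicities, and differ only in their features.

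Fix integers $M\ge2$ and $J\ge1$. The *mixer* with pattern $\pi\in\{0,1\}^J$ has a top at height $k$ with $2J$ child subtrees. For each $j=1,\dots,J$, these are

$$X(\pi_j,\ M\omega_i^j)\quad\text{and}\quad X(1-\pi_j,\ \omega_i^j),\qquad\text{each of multiplicity }\omega_i^{J-j}.$$

**Lemma 4** (Exchange)**.** *Let a formal tree contain $q$ disjoint copies of the mixer with pattern $0$. Suppose that changing the flag of any one of their probes leaves the state of that probe's top unchanged at times $l<\beta$. Then some pattern $\pi$ with at most $qLD^2$ zeros has the following property. Switching any subset of the copies to pattern $\pi$ leaves the states of all $q$ mixer tops unchanged at times $l<\beta+2k-2$.*

*Proof.* Fix a copy with top $u$, and record the states $z_u^{(0)},\dots,z_u^{(L)}$ in the original tree. The *driven run* of a probe is its run when these states are supplied as the states of its parent. Let $\Psi_l(b,n)$ be the message that $X(b,n)$ sends to $u$ in layer $l$ of the driven run.

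**Step 1: The flag has a small effect.** Let $n\in\{\omega_i^j,M\omega_i^j\}$. If we change the flag of the corresponding probe in the tree, its top is unchanged before time $\beta$. All nodes outside the probe, including $u$, are then unchanged through time $\beta$. So the driven runs of $X(0,n)$ and $X(1,n)$ agree at the top before time $\beta$.

It follows that they agree at the hub and at the stem leaf before time $\beta+k-2$. The only multiplicity inside the probe that is not small is $n$. It multiplies the message from that leaf to the hub, and this term is the same in both runs in all layers $l\le\beta+k-2$. Every other operation preserves small differences.

A difference that is not small can therefore arise only at the hub, and not before time $\beta+k-1$. It needs $k-2$ more layers to reach the top, and one more to enter the message to $u$. Thus

$$\Psi_l(1,n)-\Psi_l(0,n)\ \text{ is small for }l<\beta+2k-2.\tag{6}$$

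**Step 2: Few scales can be detected.** Let $\mathbb F=\mathbb R(\omega_1,\dots,\omega_{i-1})$, ordered by the signs of numerators and denominators. View $\mathcal R$ inside $\mathbb F[\omega_i,\dots,\omega_r]$, and write $\mathrm{lm}$ for the leading monomial in these remaining variables. The sign of an element is the sign of its leading coefficient in $\mathbb F$.

Let $\mathcal V$ be the $\mathbb F$-span of $1$ and all coordinates of the recorded states. It has dimension at most $D$. Elements with distinct leading monomials are linearly independent, so the nonzero elements of $\mathcal V$ have at most $D$ leading monomials.

Call $j$ *resonant* if $\mathrm{lm}(a)=\omega_i^{ej}\,\mathrm{lm}(a')$ for some nonzero $a,a'\in\mathcal V$ and some $1\le e\le L$. The two monomials and $e$ determine $j$. So at most $LD^2$ indices are resonant.

Fix a nonresonant $j$, and let $n\in\{\omega_i^j,M\omega_i^j\}$. For any $P(Y)=\sum_{e=0}^La_eY^e$ with coefficients in $\mathcal V$, the nonzero terms $a_en^e$ have distinct leading monomials. This has two consequences.

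1. The sign of $P(n)$ is the same for both values of $n$.
2. If $P(n)\in\mathbb F$ for either value, then $P=a_0$.

**Step 3: The effect of the flag does not depend on the size.** Fix $b$. We claim that each number computed by layer $l$ of the driven run, including each coordinate of $\Psi_l(b,n)$, equals $P(n)$ for a polynomial $P$ that is the same for both values of $n$. Here $P$ has coefficients in $\mathcal V$ and degree at most $l$.

The claim holds for features and recorded states. Sums, affine maps and small multiplicities preserve it. Multiplication by $n$ raises the degree by one, and this happens at most once per layer. For an activation, consequence 2 shows that either $P$ is a real constant or both values $P(n)$ are nonconstant. In the second case, consequence 1 shows that the same affine map is applied to both. This proves the claim.

Each coordinate of the difference in (6) is therefore of the form $P(n)$, and it is small. By consequence 2, it is the same for both values of $n$. Rearranging gives

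$$\Psi_l(1,M\omega_i^j)+\Psi_l(0,\omega_i^j)=\Psi_l(0,M\omega_i^j)+\Psi_l(1,\omega_i^j)\qquad(l<\beta+2k-2).\tag{7}$$

**Step 4: Exchanging the flags.** Set $\pi_j=0$ if $j$ is resonant for some copy, and $\pi_j=1$ otherwise. Switch any subset of the copies to $\pi$. We show by induction on $l<\beta+2k-2$ that the mixer tops and all nodes outside the mixers keep their states.

This is clear for $l=0$. If it holds before time $l$, then all probes have so far followed their driven runs. The two probes of index $j$ have the same multiplicity, so by (7) each mixer top receives the same sum in layer $l$ as before. All other messages into the nodes under consideration are unchanged. □

We always take $J=MqLD^2$, so at least a fraction $1-1/M$ of the entries of $\pi$ are ones. After substitution, a flag has $o(\omega_i)$ leaves. Each index $j$ thus contributes $(M+1+o(1))\,\omega_i^J$ leaves to the mixer.

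Let $\alpha^0$ and $\alpha^1$ be the limiting fractions of the mixer's leaves that lie in probes with flag $1$, under patterns $0$ and $\pi$ respectively. Then

$$\alpha^0=\frac1{M+1},\qquad \alpha^1\ge\frac{M-1}{M+1}.\tag{8}$$

### C.3 The Three Programs

For constants $V^0<V^1$ given below, put $\delta=V^1-V^0$ and

$$f_1(x)=\tfrac\delta6x^2-\big(V^0+\tfrac{2\delta}3\big)x,\qquad x\in[0,1].$$

The state stores $x_1$ from stage two on. Unless stated otherwise, later costs are zero, later decision sets are $\{0\}$, and $h_t\equiv-1$. Each program will have a first-stage objective of the form $f_1(x)+xV(G)$. Consequently,

$$x_1^*(G)=1\ \text{ if }V(G)\le V^0+\delta/3,\qquad x_1^*(G)=0\ \text{ if }V(G)\ge V^1-\delta/3.\tag{9}$$

By (5) and (9), it suffices to find formal trees $G^0,G^1$ of the same shape, with equal root states at time $L$, such that $|\lim_\omega V(G^b_\omega)-V^b|<\delta/3$.

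**The class $\mathsf U$.** Let the cost at stage two be $\zeta x_1$. Then $V(G)=\sum_cp_c\zeta_c$, summed over the children of the root. Put $V^0=0$ and $V^1=1$.

Take $r=i=q=1$, $k=H$ and $M=6$, and let the flag be $\zeta_v=b$. Lemma 4 applies with $\beta=0$. Let $G^0$ and $G^1$ be the mixers with patterns $0$ and $\pi$. Their root states agree before time $2H-2=L^*$. By (8), their limiting values are $1/7$ and at least $5/7$.

**The class $\mathsf C$.** At stage two, choose $x_2\in[0,1]$ at cost $x_2$ and store it in the state. At the leaves, impose $\zeta x_1-x_2\le0$. The decisions $\bar x_1=0$ and $\bar x_2=1$ satisfy Assumption 1. Here

$$V(G)=\sum_cp_c\max\{\zeta_w:\ w\text{ is a leaf below }c\}.$$

Use the same parameters as for $\mathsf U$. Let the flag be a separate path from $v$ to one leaf with $\zeta=b$. This leaf is at distance $H-1$ from $v$, so Lemma 4 applies with $\beta=H-1$. The root states agree before time $3H-3=L^*$. The limiting values are again $1/7$ and at least $5/7$.

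**The class $\mathsf R$.** Let the cost at the leaves be $\zeta x_1$. Then $V(G)=V({\rm root})$, where $V(v)=\zeta_v$ at leaves and

$$V(v)=(1-\gamma)\sum_cp_{c|v}V(c)+\gamma\max_cV(c)$$

elsewhere. Put $r=\lfloor H/2\rfloor$ and $k_i=H-2(r-i)$, so that $k_0\in\{0,1\}$ and $k_r=H$. Put $V^1=\gamma^r$ and $V^0=\gamma^r-(\gamma(1-\gamma))^r$. The integer $M$ is chosen in Step 3 and depends only on $\gamma$ and $T$.

**Step 1: The shape.** Starting from $q_r=1$, define $J_i=Mq_iLD^2$ and $q_{i-1}=2J_iq_i$ for $i=r,\dots,1$.

Let $Z_0^b$ be a path of height $k_0$ whose leaf has $\zeta=b$. For $i\ge1$, let $Z_i^0$ and $Z_i^1$ be mixers of height $k_i$, with variable $\omega_i$, parameter $J_i$, and flags $Z_{i-1}^0,Z_{i-1}^1$. The first has pattern $0$. The second has a pattern $\pi^i$ chosen in Step 2. These flags involve only $\omega_1,\dots,\omega_{i-1}$, so their multiplicities are small.

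Shapes and multiplicities do not depend on the patterns. The shape of $Z_r^0$ has $q_i$ positions for subtrees of level $i$, which we call *slots*. For an assignment $A$ of bits to these slots, let $G_i[A]$ be the formal tree with $Z_i^{A(e)}$ in each slot $e$ and $\zeta=0$ elsewhere.

**Step 2: The delays add up.** Recall that $\tau_k=k(k+1)/2$. We choose the patterns in increasing order of $i$ so that the following holds.

$(\ast_i)$ At times $l<\tau_{k_i}$, the states of the tops of the level-$i$ slots in $G_i[A]$ do not depend on $A$.

For $i=0$, this is vacuous if $k_0=0$. If $k_0=1$, it only says that the tops have the same features.

Assume $(\ast_{i-1})$. The tree $G_i[0]$ equals $G_{i-1}[A]$ for some $A$, and changing the flag of one probe changes one bit of $A$. The tops of the level-$(i-1)$ slots are then unchanged before time $\tau_{k_{i-1}}$. All nodes outside those slots, including the top of the probe, are unchanged for one more step.

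Lemma 4 therefore applies with $q=q_i$ and $\beta=\tau_{k_i-2}+1$. Let $\pi^i$ be the pattern it provides. Since

$$\beta+2k_i-2=\tau_{k_i-2}+(k_i-1)+k_i=\tau_{k_i},$$

we obtain $(\ast_i)$. In particular, $G^0=Z_r^0$ and $G^1=Z_r^1$ have equal root states before time $\tau_H=L^*$.

**Step 3: The values differ.** Let $V_i^b$ be the limit of $V$ at the top of $Z_i^b$ as $\omega\to\infty$, so $V_0^b=b$. In a probe, the stem has value zero and the conditional probability of the flag tends to zero. A probe with flag $Z_{i-1}^b$ therefore has limiting value $\gamma V_{i-1}^b$. Every mixer contains both flags, so

$$V_i^b=\gamma(1-\gamma)\big((1-\alpha_i^b)V_{i-1}^0+\alpha_i^bV_{i-1}^1\big)+\gamma^2\max\big(V_{i-1}^0,V_{i-1}^1\big),$$

where $|\alpha_i^b-b|\le2/(M+1)$ by (8).

If every $\alpha_i^b$ equalled $b$, the solution would be $V_i^1=\gamma^i$ and $V_i^1-V_i^0=(\gamma(1-\gamma))^i$. The recursion is continuous in the $\alpha_i^b$. So some $M$ depending only on $\gamma$ and $T$ gives $|V_r^b-V^b|<\delta/3$ for both $b$. This completes the proof of Lemma 3. □

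## D Proofs for Section 6

**Proof of Proposition 1.** Use the construction for $\mathsf U$. Since $k=H\ge3$, the hub lies strictly below the top of its probe. Without downward messages, the states of the hub and its leaf never depend on the flag. So (6), and hence (7), holds in every layer. The two formal root states agree at time $L$ for every $L$. □

**Proof of Proposition 2.** In Appendix B, define weighability with $p_v$ in place of $N_v$, and replace $n_v^k$ by $p_v\chi_k(\xi_v)$. Rules (a), (b) and (c) hold with the same proofs.

If $y_v\in[0,1]$ vanishes outside height $k$, then so does

$$\frac1K\sum_{i=0}^{K-1}\min\big(p_v,[Ky_v-i]\big),$$

and this expression is within $p_v/K$ of $p_vy_v$. So every $l$-readable quantity is $l$-weighable.

For $\mathsf U$ and $\mathsf C$, continuous functions of the mark at height $k$ are $k$-readable by (a) and (b). The induction in Step 3 then makes continuous functions of the type $k$-weighable. At the root $p_v=1$, so a weighable quantity is readable. Lemma 1 finishes the proof. □

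**Proof of Theorem 2(a).** Work on $\mathcal G_N$. For $y_v\in[0,1]$, the expression

$$\frac1K\sum_{i=0}^{K-1}\min\big(n_v^k,\ N[Ky_v-i]\big)$$

is within $N_v/K$ of $N_vy_v$ at height $k$ and vanishes above. So an $l$-readable quantity at height $k\le l$ is $l$-weighable. Using this in place of rule (e) allows $\beta_k=r_k=w_k=k$ in all three classes.

No error bound in the construction depends on $N$. Hence the architecture does not depend on $N$, and neither does any weight other than the displayed factor $N$. Those other weights can be taken dyadic, by perturbing the approximating MLPs and letting $K$ be a power of two. With Lemma 1, this gives the claim. □

**Proof of Theorem 2(b).** In Appendix C, the formal shape depends only on the program and the architecture. The same is true of a bound on the exponents in the formal runs, and hence of a valid choice of $E$. All constants below depend only on the program and the architecture.

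The formal runs consist of a bounded number of operations on integer features. With ReLU activations and $B$-bit weights, every coefficient therefore lies in $2^{-C_1B}\mathbb Z\cap[-2^{C_1B},2^{C_1B}]$. For $\omega=2^{C_2B}$ with a large integer $C_2$, every polynomial in the runs evaluates to a number of its formal sign. The ordinary runs then equal the evaluated formal runs exactly, so the two outputs coincide.

There are only finitely many possible patterns. After increasing $C_2$, the optimal decisions are thus $1$ and $0$ at this $\omega$, whichever patterns were selected. Both trees have at most $2^{C_3B}$ leaves. Error below $1/2$ on $\mathcal G_N$ therefore requires $N<2^{C_3B}$. □
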